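# AdaBiO Revisited: A Short Convergence Proof for Bilevel Performative Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBiO is a stochastic bilevel method for problems whose data react to the deployed decisions at both levels. Its convergence theorem guarantees an $\epsilon$-stationary point after $\widetilde{\mathcal O}(\epsilon^{-2})$ derivative evaluations and, up to a trajectory-dependent factor, $\widetilde{\mathcal O}(\epsilon^{-1})$ exploration samples. The existing proof uses fourth moments of two least-squares estimators, a variance recursion for random matrix products, and an unrolled tracking recursion. We prove the same theorem, for the same algorithm and parameters, without these three steps. The two estimators are updated in turn, so the product of their second-moment potentials is a supermartingale. The residual of the stochastic Neumann series telescopes. The movement of the lower-level solution cancels against a term in the descent inequality. The argument needs only finite variance of the base distributions, where the original assumes sub-Gaussian tails.

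## 1 Introduction

In a bilevel learning problem, an upper-level (UL) objective is evaluated at the solution of a lower-level (LL) problem. Stochastic hypergradient methods for such problems are well understood when the data distributions are fixed (Ghadimi & Wang, 2018; Ji et al., 2021). In performative prediction, however, deploying a model changes the data (Perdomo et al., 2020), and this can happen at both levels (Lu, 2023).

Anonymous (2026), which we call the source paper, considers the problem

$$
\min_{x\in\mathbb R^{d_x}}\ \Phi(x)=\mathop{\mathbb E}_{\xi\sim\mathcal C(y^*(x))}f(x,y^*(x);\xi),
\qquad
y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\ \mathop{\mathbb E}_{\zeta\sim\mathcal D(x)}g(x,y;\zeta),
\tag{1}
$$

where $\mathcal C$ and $\mathcal D$ are unknown location families, $g$ is strongly convex in $y$, and $\Phi$ may be nonconvex. It introduces AdaBiO, which learns both distribution maps while optimizing, and its Theorem 1 bounds the cost of reaching a stationary point. We know of no other proof of that theorem.

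Three difficulties account for most of the existing proof. First, the hypergradient error contains the product of the two map errors, and these are dependent because the sample sizes are chosen along the trajectory. Second, the inverse Hessian is approximated by a sum of products of random matrices drawn from an estimated distribution. Third, the LL loop has a length independent of $\epsilon$, so its error is coupled to the UL steps. We show that each difficulty can be resolved in a few lines.

### 1.1 Contributions

We give a self-contained proof of all three parts of the theorem. Table 1 compares it with the original, and Appendix A credits the ideas it borrows.

- **Map estimation with second moments only.** Each estimator has a potential that does not increase in conditional mean. Only one potential changes at a time, so their product has the same property.
- **A residual identity for the Neumann estimator.** We measure how well the estimator solves the true linear system. One telescoping identity displays the map error, the sampling noise and the truncation error together.
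- **One-step descent.** The smoothness constant of $\Phi$ dominates the strength of the coupling between the levels. The UL stepsize condition therefore controls the coupling as soon as the LL loop contracts squared distances by a factor of four.

**Table 1:** Comparison of the two proofs. Equation numbers in the middle column refer to the source paper.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Map errors | Second- and fourth-moment recursions, (31)–(45) | One second-moment recursion, (9) |
| Hypergradient | Separate bias and variance lemmas, moments of matrix products, perturbed inverse Hessian, (50)–(113) | Two identities, (12) and (14) |
| LL loop | Minimizer of the estimated problem, recursion unrolled across outer iterations, (114)–(132) | One contraction toward the true minimizer, (15) |
| Descent | Summation and absorption, with a loop length depending on the coupling constants, (149)–(159) | Sum of two inequalities, (17) and (18) |

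## 2 The AdaBiO Algorithm

This section restates the algorithm of the source paper in lighter notation. Subscripts on $f$ and $g$ denote partial derivatives, so that $g_{xy}=\nabla^2_{xy}g\in\mathbb R^{d_x\times d_y}$. Unmarked norms are Euclidean or spectral, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### 2.1 Location-Family Distribution Maps and Estimation

Samples from $\mathcal D(x)$ and $\mathcal C(y)$ have the forms

$$
\zeta=\zeta^0+A_dx,\qquad \xi=\xi^0+A_cy,
\tag{2}
$$

where $A_d,A_c$ are unknown matrices and the base vectors $\zeta^0,\xi^0$ have fixed laws. Every sample below uses a fresh, independent base vector. Put

$$
w(m)=\frac{m}{(1+\log m)^2}.
$$

**Algorithm 1** (map estimation, LL version). The state $(\widehat A_d,m)$ starts at $(0,8d_x)$ and is kept between calls. On input $x$, repeat the following steps, at least once, until $w(m)\ge c_d(1+\|x\|^2)/\epsilon$.

1. Set $m\leftarrow m+1$ and draw $\omega\sim\mathcal N(0,I_{d_x})$.
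2. Observe $\zeta\sim\mathcal D(x)$ and $\zeta'\sim\mathcal D(x+\omega)$.
3. Set $\widehat A_d\leftarrow\widehat A_d+\frac2m(\zeta'-\zeta-\widehat A_d\omega)\omega^\top$.

The UL version has its own counter and uses $\widehat A_c,y,\mathcal C,d_y,c_c$. The stopping rule is the choice of cumulative update counts in Eqs. (163)–(164) of the source paper.

### 2.2 Performative Hypergradient Estimation

At a point $(x,y)$, the algorithm simulates samples $\xi=\xi^0+\widehat A_cy$ and $\zeta=\zeta^0+\widehat A_dx$. As in the source paper, base vectors are available for this purpose. It forms the mini-batch averages

$$
\widehat p=\operatorname{avg}f_x,\qquad
\widehat b=\operatorname{avg}(f_y+\widehat A_c^\top f_\xi),\qquad
\widehat H=\operatorname{avg}g_{yy},\qquad
\widehat J=\operatorname{avg}(g_{xy}+\widehat A_d^\top g_{\zeta y}).
\tag{3}
$$

Let $\rho=1-\eta\gamma$, where $\eta$ is a stepsize and $\gamma$ is the LL strong convexity constant. One batch of size $n_f$ gives $\widehat p$ and $\widehat b$, and one of size $n_J$ gives $\widehat J$. For $0\le q<Q$, a batch of size $n_q=\lceil BQ\rho^q\rceil$ gives $\widehat H_q$. We index these Hessians in the order in which they are applied. The hypergradient estimate $h$ is defined by

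$$
u_0=\widehat b,\qquad u_{q+1}=(I-\eta\widehat H_q)u_q,\qquad
v=\eta\sum_{q=0}^Qu_q,\qquad h=\widehat p-\widehat Jv.
\tag{4}
$$

For the analysis, let $p,b,H,J$ be the expectations of the quantities in (3) when the true matrices replace the estimates everywhere, including in the samples. They are deterministic functions of $(x,y)$. Define

$$
\Psi(x,y)=p-JH^{-1}b.
\tag{5}
$$

### 2.3 AdaBiO for Bilevel Performative Risk

**Algorithm 2** (AdaBiO). Start from $x_0$ and $y_{0,0}=y_0$. For $r=0,\dots,R-1$:

1. Update $\widehat A_d$ by Algorithm 1 at $x_r$.
2. For $0\le k<K$, set $y_{r,k+1}=y_{r,k}-\beta\operatorname{avg}g_y(x_r,y_{r,k};\zeta^0+\widehat A_dx_r)$, using a batch of size $n_g$.
3. Update $\widehat A_c$ by Algorithm 1 at $y_{r,K}$.
4. Compute $h_r$ from (4) at $(x_r,y_{r,K})$.
5. Set $x_{r+1}=x_r-\alpha h_r$ and $y_{r+1,0}=y_{r,K}$.

Return $\bar x$, drawn uniformly from $x_0,\dots,x_{R-1}$.

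## 3 Main Theoretical Results

The following assumptions are implied by those of the source paper. As there, the expected losses are understood to be finite.

**Assumption 1.** *The distribution maps have the form (2), and the variances $\sigma_d^2=\mathbb E\|\zeta^0-\mathbb E\zeta^0\|^2$ and $\sigma_c^2=\mathbb E\|\xi^0-\mathbb E\xi^0\|^2$ are finite.*

**Assumption 2.** *Each function $g(x,\cdot\,;\zeta)$ is $\gamma$-strongly convex.*

**Assumption 3.** *The loss $f$ is $C^1$ and $g$ is $C^2$. Each of $f_x,f_y,f_\xi,g_{xy},g_{yy},g_{\zeta y}$ is Lipschitz in each of its three arguments, and $g_y$ is Lipschitz in $\zeta$. We write $[\varphi]_z$ for the Lipschitz constant of $\varphi$ in $z$.*

**Assumption 4.** *Each $\varphi\in\{f_x,f_y,f_\xi,g_{xy},g_{yy},g_{\zeta y}\}$ has norm at most a constant $[\varphi]_\infty$. An LL gradient batch of size $n$ is unbiased for its sampling distribution and has variance at most $\sigma_g^2/n$.*

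Let $a_c=\|A_c\|$ and $a_d=\|A_d\|$. Let $L_0$ be the largest bracketed constant in Assumptions 3–4, and set

$$
L=2(1+\max\{a_c,a_d\})L_0,\qquad \kappa=L/\gamma\ge1.
$$

Throughout, $0<\beta,\eta<1/[g_{yy}]_\infty$.

We begin with the distribution maps. Using the estimates held at the end of iteration $r$, define

$$
\delta_{d,r}=\sqrt{1+\|x_r\|^2}\,\|\widehat A_d-A_d\|_F,\qquad
\delta_{c,r}=\sqrt{1+\|y_{r,K}\|^2}\,\|\widehat A_c-A_c\|_F.
$$

Define also the nonnegative constants $\mu_d,\mu_c$ by

$$
\mu_d^2=\frac{8d_x(\|A_d\|_F^2+\sigma_d^2)}{c_d}\,\epsilon,\qquad
\mu_c^2=\frac{8d_y(\|A_c\|_F^2+\sigma_c^2)}{c_c}\,\epsilon.
$$

**Proposition 1** (Distribution map estimation error). *Under Assumption 1, for every $r$,*

$$
\|\delta_{d,r}\|_{L^2}\le\mu_d,\qquad
\|\delta_{c,r}\|_{L^2}\le\mu_c,\qquad
\|\delta_{c,r}\delta_{d,r}\|_{L^2}\le\mu_c\mu_d.
$$

The third bound is what independence would give, although the two errors are in general dependent. It takes the place of all fourth-moment estimates.

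We next compare the hypergradient estimate with $\Psi$ at the point where it is computed.

**Lemma 1** (Hypergradient estimation error). *Let $s=n_f^{-1/2}+n_J^{-1/2}+B^{-1/2}+\rho^{Q+1}$. Under Assumptions 1–4, for every $r$,*

$$
\|h_r-\Psi(x_r,y_{r,K})\|_{L^2}\le\tau:=2\kappa L\big[\mu_c+(1+\mu_c)(\kappa\mu_d+s)\big].
$$

This bound does not involve the accuracy of the LL iterate, which the next lemma controls within a single outer iteration.

**Lemma 2** (LL contraction). *Let $\theta=(1-\beta\gamma)^K$ and $\nu=\kappa^2\mu_d^2+\beta\sigma_g^2/(\gamma n_g)$. Under Assumptions 1–4, for every $r$,*

$$
\mathbb E\|y_{r,K}-y^*(x_r)\|^2\le\theta\,\mathbb E\|y_{r,0}-y^*(x_r)\|^2+\nu.
$$

The last ingredient is deterministic. Lemma 3 in Appendix E gives explicit Lipschitz constants $L_y$ for $y^*$ and $\ell_x,\ell_y$ for $\Psi$ in its two arguments. It also shows that

$$
\nabla\Phi(x)=\Psi(x,y^*(x))\quad\text{is Lipschitz with constant}\quad L_\Phi=\ell_x+\ell_yL_y.
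\tag{6}
$$

This $L_\Phi$ equals the constant of the same name in the source paper.

We write $\mathrm{Gc}$, $\mathrm{JV}$ and $\mathrm{HV}$ for the numbers of single-sample gradients, Jacobian-vector products and Hessian-vector products. We write $\mathrm{SC}_d$ and $\mathrm{SC}_c$ for the numbers of observations made by the two versions of Algorithm 1.

**Theorem 1** (Convergence complexity). *Let Assumptions 1–4 hold, let $\Phi_{\inf}=\inf\Phi>-\infty$, and suppose that $0<\alpha\le1/(2L_\Phi)$ and $\theta\le1/4$. Then*

$$
\mathbb E\|\nabla\Phi(\bar x)\|^2\le
\frac{2(\Phi(x_0)-\Phi_{\inf})}{\alpha R}
+\frac{4\theta\ell_y^2\|y_0-y^*(x_0)\|^2}{R}
+4\ell_y^2\nu+2\tau^2.
\tag{7}
$$

*In particular, let $0<\epsilon\le1$ and $\alpha=\Theta(1/L_\Phi)$, and take*

$$
R=\Big\lceil\frac{c_R}{\alpha\epsilon}\Big\rceil,\quad
Q=\Big\lceil\frac{c_Q}{\eta\gamma}\log\frac1\epsilon\Big\rceil,\quad
B=\Big\lceil\frac{c_B}{\epsilon}\Big\rceil,\quad
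n_i=\Big\lceil\frac{c_i}{\epsilon}\Big\rceil\ \ (i=f,g,J),
\tag{8}
$$

*where all the constants $c_\bullet$, including $c_d$ and $c_c$, are fixed and at least $1$. Then:*

- ***Convergence:*** *$\mathbb E\|\nabla\Phi(\bar x)\|^2=\mathcal O(\epsilon)$, with $R=\mathcal O(L_\Phi\epsilon^{-1})$.*
- ***Computation complexity:***

$$
\begin{aligned}
\mathrm{Gc}(f,\epsilon)&=\mathcal O(L_\Phi\epsilon^{-2}),&
\mathrm{Gc}(g,\epsilon)&=\mathcal O(L_\Phi K\epsilon^{-2}),\\
\mathrm{JV}(g,\epsilon)&=\mathcal O(L_\Phi\epsilon^{-2}),&
\mathrm{HV}(g,\epsilon)&=\widetilde{\mathcal O}\big(L_\Phi(\eta\gamma)^{-2}\epsilon^{-2}\big).
\end{aligned}
$$

- ***Distribution map sample complexity:*** *on every trajectory,*

$$
\mathrm{SC}_d(\epsilon)=\widetilde{\mathcal O}\Big(\frac{L_\Phi+\max_{r<R}\|x_r\|^2}{\epsilon}\Big),\qquad
\mathrm{SC}_c(\epsilon)=\widetilde{\mathcal O}\Big(\frac{L_\Phi+\max_{r<R}\|y_{r,K}\|^2}{\epsilon}\Big).
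$$

*Both sample bounds become $\widetilde{\mathcal O}(L_\Phi\epsilon^{-1})$ when the two maxima are regarded as constants.*

The choices (8) are those of Appendix G of the source paper, and its choice of $K$ in Eq. (157) implies $\theta\le1/12$. Theorem 1 therefore contains the original theorem. It also shows that $K=\lceil(\log4)/(\beta\gamma)\rceil$ always suffices.

**Remark 1.** Regard all problem constants other than $\gamma$ as fixed, and take $\beta,\eta=\Theta(1/L)$. Then $\ell_y=\mathcal O(\kappa^2)$, $L_\Phi=\mathcal O(\kappa^3)$, and we may take $K=\mathcal O(\kappa)$. The mini-batch terms in (7) are

$$
\mathcal O\big(\kappa^5/n_g+\kappa^2/n_f+\kappa^2/n_J+\kappa^2/B\big).
$$

The source paper's choices $c_g=\Theta(\kappa^5)$ and $c_f,c_J,c_B=\Theta(\kappa^2)$ give the orders in its Remark 1. These are $\kappa^5$ for $\mathrm{Gc}(f)$ and $\mathrm{JV}$, $\kappa^9$ for $\mathrm{Gc}(g)$, $\kappa^7$ for $\mathrm{HV}$, and $\kappa^3$ for both sample counts.

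This accounting keeps $c_d,c_c$ fixed, so the constant in $\mathcal O(\epsilon)$ still depends on $\kappa$. In particular, the LL map error has a coefficient of order $\kappa^6$, both in (7) and in Eq. (152) of the source paper. Making that term uniform in $\kappa$ would call for $c_d=\Theta(\kappa^6)$ in either analysis.

## 4 Conclusion

The convergence theorem for AdaBiO follows from a supermartingale, a telescoping identity, a contraction step and a descent step. The proof leaves the algorithm and its parameters unchanged, gives the explicit bound (7), and removes the sub-Gaussian assumption. As in the original theorem, the sample bounds depend on the norms of the iterates.

## References

Anonymous. AdaBiO: Stochastic bilevel optimization for nonconvex performative risk. Submission to ICLR 2027, 2026.

M. Arbel and J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. arXiv:2111.14580, 2021.

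T. Chen, Y. Sun, and W. Yin. Tighter analysis of alternating stochastic gradient method for stochastic nested problems. arXiv:2106.13781, 2021.

S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

R. Grazzi, M. Pontil, and S. Salzo. Bilevel optimization with a lower-level contraction: Optimal sample complexity without warm-start. *Journal of Machine Learning Research*, 24, 2023.

K. Ji, J. Yang, and Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. In *ICML*, 2021.

S. Lu. Bilevel optimization with coupled decision-dependent distributions. In *ICML*, 2023.

J. Miller, J. Perdomo, and T. Zrnic. Outside the echo chamber: Optimizing the performative risk. In *ICML*, 2021.

A. Narang, E. Faulkner, D. Drusvyatskiy, M. Fazel, and L. Ratliff. Multiplayer performative prediction: Learning in decision-dependent games. arXiv:2201.03398, 2022.

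J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4), 1992.

L. Qian, C. Liu, X. Cao, J. Zhao, and K.-Y. Lam. Federated bilevel performative prediction. arXiv:2606.19734, 2026.

A. Ramdas, P. Grünwald, V. Vovk, and G. Shafer. Game-theoretic statistics and safe anytime-valid inference. *Statistical Science*, 38(4), 2023.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

W. Yan and X. Cao. Zero-regret performative prediction under inequality constraints. In *NeurIPS*, 2023.

Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai, and H. Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.

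## A Related Work

The works below are credited for ideas. None of their results is assumed in our proofs.

**Stochastic bilevel optimization.** The surrogate $\Psi$ and its Lipschitz analysis go back to Ghadimi & Wang (2018). Appendix E is that standard computation, which the source paper also carries out. Ji et al. (2021) introduced the Neumann estimator with geometrically decreasing batches, and the source paper extends their bias–variance analysis of it. Our Lyapunov function, and the cancellation of the squared step length against the movement of $y^*$, follow Chen et al. (2021). Arbel & Mairal (2021) analyze a method that also warm-starts the linear system. Grazzi et al. (2023) obtain a simple analysis by dropping the warm start and assuming a uniformly bounded initial LL error, so their argument does not cover Algorithm 2. Zhou et al. (2026) postpone the squaring of norms in deterministic single-loop methods, and our use of $L^2$ norms is similar in spirit.

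**Performative prediction.** Miller et al. (2021) minimize single-level performative risk under location families. Online least squares with injected noise was used to learn such families by Narang et al. (2022) and Yan & Cao (2023). The bilevel methods of Lu (2023) and Qian et al. (2026) compute performatively stable points. The algorithm and theorem studied here are due to Anonymous (2026). The weight $w$ and the weighted second-moment calculation in Appendix B also come from that paper.

**Stochastic approximation.** Adding the tail of a summable error sequence to obtain a supermartingale is the device of Robbins & Siegmund (1971). Multiplying nonnegative factors whose conditional means are controlled one at a time is familiar from sequential testing (Ramdas et al., 2023). Identity (12) is a random version of the geometric sum formula, and similar summations are used for averaged stochastic approximation (Polyak & Juditsky, 1992). Our contribution is to use these devices in place of the fourth-moment and matrix-product analyses.

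## B Proof of Proposition 1

Consider the LL update that moves the counter from $m-1$ to $m$. Let $\Delta$ and $\Delta'$ be the values of $\widehat A_d-A_d$ before and after it. By (2),

$$
\Delta'=\Delta\Big(I-\frac2m\omega\omega^\top\Big)+\frac2m\chi\omega^\top,
$$

where $\chi$ is the difference of two fresh base vectors. The vector $\chi$ has mean zero, is independent of $\omega$ and the past, and satisfies $\mathbb E\|\chi\|^2=2\sigma_d^2$. We have $\mathbb E\,\omega\omega^\top=I$, $\mathbb E\,\|\omega\|^2\omega\omega^\top=(d_x+2)I$ and $m>8d_x$. Hence

$$
\begin{aligned}
\mathbb E\big[\|\Delta'\|_F^2\mid\text{past}\big]
&=\Big(1-\frac4m+\frac{4(d_x+2)}{m^2}\Big)\|\Delta\|_F^2+\frac{8d_x\sigma_d^2}{m^2}\\
&\le\Big(1-\frac1m\Big)\|\Delta\|_F^2+\frac{8d_x\sigma_d^2}{m^2}.
\end{aligned}
\tag{9}
$$

Assign to the state $(\widehat A_d,m)$ the potential

$$
Z_d=w(m)\|\widehat A_d-A_d\|_F^2+\frac{8d_x\sigma_d^2}{1+\log m}.
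$$

The weight satisfies $w(m)(1-1/m)\le w(m-1)$ and

$$
\frac{w(m)}{m^2}\le\int_{m-1}^m\frac{dt}{t(1+\log t)^2}
=\frac1{1+\log(m-1)}-\frac1{1+\log m}.
$$

Multiplying (9) by $w(m)$ therefore shows that one update does not increase $Z_d$ in conditional mean. The same holds for a whole call of Algorithm 1, because the number of updates in a call is finite and is determined when the call begins. Define $Z_c$ in the same way for the UL estimator.

Each call changes one potential and leaves the other at a nonnegative value that is known when the call begins. Thus $Z_d$, $Z_c$ and $Z_dZ_c$ are all supermartingales along the sequence of calls. Initially the potentials are deterministic, and $w(m)\le m$ gives

$$
Z_d\le c_d\mu_d^2/\epsilon,\qquad Z_c\le c_c\mu_c^2/\epsilon.
$$

At the end of iteration $r$, the stopping rules give

$$
\delta_{d,r}^2\le\epsilon Z_d/c_d,\qquad \delta_{c,r}^2\le\epsilon Z_c/c_c.
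$$

Taking expectations of these two inequalities and of their product proves the three bounds. ∎

## C Proof of Lemma 1

Condition on the history before step 4 of iteration $r$, and drop the index $r$. The point $(x,y)$ and the errors $\delta_c,\delta_d$ are then fixed. Write $\|\cdot\|_*$ for the conditional $L^2$ norm.

**Mini-batch errors.** For $X\in\{p,b,H,J\}$, let $\widetilde X$ be the average $\widehat X$ recomputed from the same base vectors with the true matrices. It is an average of independent terms with mean $X$ and norm at most $L$. Moreover,

$$
\|\widehat p-\widetilde p\|,\ \|\widehat b-\widetilde b\|\le L\delta_c,
\qquad
\|\widehat H_q-\widetilde H_q\|,\ \|\widehat J-\widetilde J\|\le L\delta_d.
\tag{10}
$$

To see this for $b$, put $\Delta=\widehat A_c-A_c$. Replacing the explicit factor $\widehat A_c$ in (3) costs at most $L_0\|\Delta\|$. Shifting each sample by $\Delta y$ then costs at most $(1+a_c)L_0\|\Delta\|\|y\|$. The sum is at most $L\delta_c$. The argument for $J$ is the same, and $p$ and $H$ need only the shift.

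Let $M=L(1+\delta_c)$, so that $\|\widehat b\|\le M$. All sampled Hessians, and $H$ itself, lie between $\gamma I$ and $\eta^{-1}I$. Therefore

$$
\|u_q\|\le\rho^qM,\qquad \|v\|\le\eta\sum_{q=0}^Q\|u_q\|\le M/\gamma.
$$

An average of $n$ independent vectors of norm at most $C$ has variance at most $C^2/n$. We apply this to $\widetilde p$, to $\widetilde b$ and, conditionally on $v$, to $\widetilde Jv$, whose batch is independent of $v$. Together with (10), this gives

$$
\|\widehat p-p\|_*,\ \|\widehat b-b\|_*\le L(\delta_c+n_f^{-1/2}),
\qquad
\|(\widehat J-J)v\|_*\le\kappa M(\delta_d+n_J^{-1/2}).
\tag{11}
$$

**The Neumann residual.** Summing $\eta\widehat H_qu_q=u_q-u_{q+1}$ gives $\eta\sum_{q<Q}\widehat H_qu_q=\widehat b-u_Q$. Subtracting this from $Hv=\eta\sum_{q\le Q}Hu_q$ yields

$$
Hv-\widehat b
=\eta\sum_{q<Q}(\widetilde H_q-\widehat H_q)u_q
+\eta\sum_{q<Q}(H-\widetilde H_q)u_q
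-(I-\eta H)u_Q.
\tag{12}
$$

The first term has norm at most $L\delta_dM/\gamma=\kappa\delta_dM$, and the last has norm at most $\rho^{Q+1}M$.

The summands of the middle term are martingale differences, because $u_q$ depends only on earlier batches. Given those batches, $\eta\widetilde H_qu_q$ is an average of $n_q$ independent vectors with mean $\eta Hu_q$ and norm at most $\rho^qM$. By orthogonality, the middle term has second moment at most

$$
\sum_{q<Q}\frac{\rho^{2q}M^2}{BQ\rho^q}\le\frac{M^2}{B}.
$$

We conclude that

$$
\|Hv-\widehat b\|_*\le M\big(\kappa\delta_d+B^{-1/2}+\rho^{Q+1}\big).
\tag{13}
$$

**The hypergradient.** By (4) and (5),

$$
h-\Psi=(\widehat p-p)-JH^{-1}(\widehat b-b)-(\widehat J-J)v-JH^{-1}(Hv-\widehat b).
\tag{14}
$$

Insert (11) and (13), and use $\|JH^{-1}\|\le\kappa$, $1\le\kappa$ and $L\le M$. This gives

$$
\|h-\Psi\|_*\le2\kappa L\big[\delta_c+(1+\delta_c)(\kappa\delta_d+s)\big].
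$$

The right side is a linear combination of $1,\delta_c,\delta_d,\delta_c\delta_d$ with nonnegative deterministic coefficients. By the triangle inequality and Proposition 1, its unconditional $L^2$ norm is at most $\tau$. ∎

## D Proof of Lemma 2

Let $G(x,y)=\mathbb E\,g(x,y;\zeta^0+A_dx)$ be the true LL objective, and put $D_k=\|y_{r,k}-y^*(x_r)\|$. The map $y\mapsto y-\beta\nabla_yG(x_r,y)$ fixes $y^*(x_r)$. It is $(1-\beta\gamma)$-Lipschitz, since its Jacobian is $I-\beta H$.

The simulated samples are true samples shifted by $(\widehat A_d-A_d)x_r$. The conditional mean of the batch gradient is therefore within $L\delta_{d,r}=\gamma\kappa\delta_{d,r}$ of $\nabla_yG(x_r,y_{r,k})$. Separating mean and variance, and then using convexity of the square, we obtain

$$
\begin{aligned}
\mathbb E[D_{k+1}^2\mid\text{past}]
&\le\big((1-\beta\gamma)D_k+\beta\gamma\,\kappa\delta_{d,r}\big)^2+\frac{\beta^2\sigma_g^2}{n_g}\\
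&\le(1-\beta\gamma)D_k^2+\beta\gamma\Big(\kappa^2\delta_{d,r}^2+\frac{\beta\sigma_g^2}{\gamma n_g}\Big).
\end{aligned}
\tag{15}
$$

Proposition 1 now gives $\mathbb ED_{k+1}^2\le(1-\beta\gamma)\mathbb ED_k^2+\beta\gamma\nu$. Applying this $K$ times proves the lemma. ∎

## E Smoothness of the Performative Objective

Substituting (2) into the definitions of $p,b,H,J$ gives

$$
\|b\|\le C_b:=[f_y]_\infty+a_c[f_\xi]_\infty,\qquad
\|J\|\le C_J:=[g_{xy}]_\infty+a_d[g_{\zeta y}]_\infty,
$$

and the following Lipschitz constants.

| $X$ | $[X]_x$ | $[X]_y$ |
|---|---|---|
| $p$ | $[f_x]_x$ | $[f_x]_y+a_c[f_x]_\xi$ |
| $b$ | $[f_y]_x+a_c[f_\xi]_x$ | $[f_y]_y+a_c([f_y]_\xi+[f_\xi]_y)+a_c^2[f_\xi]_\xi$ |
| $H$ | $[g_{yy}]_x+a_d[g_{yy}]_\zeta$ | $[g_{yy}]_y$ |
| $J$ | $[g_{xy}]_x+a_d([g_{xy}]_\zeta+[g_{\zeta y}]_x)+a_d^2[g_{\zeta y}]_\zeta$ | $[g_{xy}]_y+a_d[g_{\zeta y}]_y$ |

Define

$$
L_y=\frac{C_J}{\gamma},\qquad
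\ell_z=[p]_z+\frac{C_b[J]_z+C_J[b]_z}{\gamma}+\frac{C_JC_b[H]_z}{\gamma^2}
\quad(z=x,y).
\tag{16}
$$

Expanding $\ell_x+\ell_yL_y$ reproduces Eq. (134) of the source paper, so the two theorems allow the same UL stepsizes.

**Lemma 3** (Smoothness). *Under Assumptions 1–4, $y^*$ is $L_y$-Lipschitz, $\Psi$ is $\ell_x$-Lipschitz in $x$ and $\ell_y$-Lipschitz in $y$, and (6) holds.*

*Proof.* Let $F(x,y)=\mathbb E f(x,y;\xi^0+A_cy)$, and let $G$ be as in Appendix D. Assumptions 1, 3 and 4 justify differentiation under the expectation, which gives

$$
p=\nabla_xF,\qquad b=\nabla_yF,\qquad H=\nabla^2_{yy}G,\qquad J=\nabla^2_{xy}G.
$$

These functions are continuous and $H\succeq\gamma I$. The implicit function theorem, applied to $\nabla_yG(x,y^*(x))=0$, shows that $y^*$ has Jacobian $-H^{-1}J^\top$, whose norm is at most $L_y$. The chain rule applied to $\Phi(x)=F(x,y^*(x))$ then gives $\nabla\Phi(x)=\Psi(x,y^*(x))$.

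To compare $\Psi=p-JH^{-1}b$ at two points, change one factor at a time and use $H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}$. This gives the constants $\ell_x,\ell_y$ in (16). Composing with $y^*$ gives $L_\Phi=\ell_x+\ell_yL_y$. ∎

## F Proof of Theorem 1

**Convergence.** Write

$$
P_r=\ell_y\|y_{r,0}-y^*(x_r)\|,\qquad
T_r=\ell_y\|y_{r,K}-y^*(x_r)\|,\qquad
e_r=\|h_r-\Psi(x_r,y_{r,K})\|.
$$

By Lemma 3, $\|h_r-\nabla\Phi(x_r)\|\le T_r+e_r$. Smoothness and $\alpha L_\Phi\le1/2$ give

$$
\begin{aligned}
\frac2\alpha\big(\Phi(x_{r+1})-\Phi(x_r)\big)
&\le-2\langle\nabla\Phi(x_r),h_r\rangle+\tfrac12\|h_r\|^2\\
&=\|h_r-\nabla\Phi(x_r)\|^2-\|\nabla\Phi(x_r)\|^2-\tfrac12\|h_r\|^2\\
&\le2T_r^2+2e_r^2-\|\nabla\Phi(x_r)\|^2-\tfrac12\|h_r\|^2.
\end{aligned}
\tag{17}
$$

By (6), we also have $\alpha\ell_yL_y\le\alpha L_\Phi\le1/2$. The warm start therefore gives $P_{r+1}\le T_r+\frac12\|h_r\|$, and hence

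$$
P_{r+1}^2\le2T_r^2+\tfrac12\|h_r\|^2.
\tag{18}
$$

When (17) and (18) are added, the terms in $\|h_r\|^2$ cancel:

$$
\|\nabla\Phi(x_r)\|^2+\frac2\alpha\Phi(x_{r+1})+P_{r+1}^2
\le\frac2\alpha\Phi(x_r)+4T_r^2+2e_r^2.
$$

Define $V_r=\frac2\alpha\mathbb E[\Phi(x_r)-\Phi_{\inf}]+4\theta\,\mathbb EP_r^2\ge0$. Take expectations, using $4\theta\le1$ on the left and Lemmas 1 and 2 on the right. We obtain

$$
\mathbb E\|\nabla\Phi(x_r)\|^2+V_{r+1}\le V_r+4\ell_y^2\nu+2\tau^2.
$$

By induction every $V_r$ is finite. Averaging over $0\le r<R$ proves (7).

Under (8), we have $1/R\le\alpha\epsilon$ and $\rho^{Q+1}\le\exp(-\eta\gamma Q)\le\epsilon$. Thus $\mu_c,\mu_d,s=\mathcal O(\sqrt\epsilon)$, so $\nu,\tau^2=\mathcal O(\epsilon)$, and every term of (7) is $\mathcal O(\epsilon)$. The choice $\alpha=\Theta(1/L_\Phi)$ gives $R=\mathcal O(L_\Phi/\epsilon)$.

**Computation complexity.** One outer iteration uses $\mathcal O(n_f)$ gradients of $f$, $Kn_g$ gradients of $g$ and $\mathcal O(n_J)$ Jacobian-vector products. Its number of Hessian-vector products is

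$$
\sum_{q<Q}n_q\le Q+\frac{BQ}{\eta\gamma}.
$$

Multiplying by $R$ and substituting (8) gives the four bounds.

**Distribution map sample complexity.** Fix a trajectory, and put

$$
t=\frac{c_d(1+\max_{r<R}\|x_r\|^2)}{\epsilon}\ge1,\qquad N=25\,t(1+\log t)^2.
$$

Since $1+\log N\le5(1+\log t)$, we have $w(N)\ge t$. The function $w$ is increasing on $[3,\infty)$, so the LL stopping rule is met whenever $m\ge N$.

Consequently, an update that is not the first of its call can begin only while $m<N$. Every update increases $m$, so there are at most $N$ such updates, in addition to the $R$ first updates. Each update uses two observations. Therefore

$$
\mathrm{SC}_d(\epsilon)\le2(R+N)
=\widetilde{\mathcal O}\Big(\frac{L_\Phi+\max_{r<R}\|x_r\|^2}{\epsilon}\Big),
$$

where, as in the source paper, $\widetilde{\mathcal O}$ absorbs problem constants and the logarithmic factors in $t$. The same count with $c_c$ and $y_{r,K}$ bounds $\mathrm{SC}_c(\epsilon)$. ∎
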